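# A Maximum Principle for Lipschitz Mixed Inequality Constraints with Multipliers Indexed by Blow-ups

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A Fritz John maximum principle is proved for optimal control problems with Lipschitz dynamics, Lipschitz mixed inequality constraints, and closed control and endpoint sets. It assumes an interiority condition and positive linear independence along the minimizer, relative to the control set and with an integrable modulus. No convexity or directional differentiability is assumed. The multiplier of the mixed constraints depends on time and on the blow-up of the constraint function, and the adjoint inclusion is averaged with a measure fixed by the constraints. If the difference quotients of the active constraints converge along one sequence of scales, there is a single multiplier inside the Clarke subdifferential of the whole Hamiltonian. A statement of de Pinho and Silva that asserts this without a convergence assumption is shown to be false.*

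## 1 Introduction

This paper concerns the Lagrange multiplier of a nonsmooth mixed constraint $g(t,x,u)\le0$ for the system $\dot x=f(t,x,u)$. For smooth data the theory extends even to nonregular constraints; see [8] and its references. For Lipschitz data, de Pinho, Loewen and Silva [6] treated convex velocity sets, and de Pinho and Silva [7, Theorem 5.1] stated a weak maximum principle without convexity. Its adjoint inclusion is

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial_{x,u}\{p(t)\cdot f+r(t)\cdot g\}(t,\bar x(t),\bar u(t)),\tag{1}$$

where $\xi(t)$ is normal to the control set. There is a single multiplier $r(t)$ and it stands inside the subdifferential, so cancellations among the nonsmooth parts of $f,g_1,\dots,g_m$ are kept.

Later, Clarke and de Pinho [4] proved a maximum principle under a bounded slope condition. Li and Ye [12] weakened the constraint qualification and obtained explicit multipliers for nonsmooth inequalities. Guo and Ye [9, Theorem 2.1] sharpened the adjoint inclusion of [4]. The main theorems of these papers differentiate the dynamics and the constraints separately and take a convex hull over the values of the multiplier. For inequalities this leads to

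$$(-\dot p,\xi)\in\operatorname{co}\partial_{x,u}(p\cdot f)+\sum_j r_j\operatorname{co}\partial_{x,u}g_j,\tag{2}$$

which is weaker than (1).

We show that (1) can fail under all the hypotheses of [7], even with linear dynamics and no set constraint on the control (Example 4.2). The cause is oscillation in time of the difference quotients of $g$. Our main result, Theorem 5.1, takes this oscillation into account. Under the positive linear independence and interiority hypotheses of Section 3, it holds for all Lipschitz data, strengthens (2), and includes a Weierstrass condition.

The theorem gives (1) whenever the difference quotients of the active constraints converge along one sequence of scales (Corollary 5.2). No such condition is placed on the dynamics, the cost, or the control and endpoint sets, and the problem need not be normal. Conversely, every constraint function whose quotients stay a fixed distance from convergence generates a counterexample to (1) (Proposition 4.3).

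We study the problem (P)

$$\left\{\begin{array}{ll}\text{Minimize } l(x(0),x(1))\ \text{ subject to}&\\ \dot x(t)=f(t,x(t),u(t))&\text{a.e. }t\in[0,1],\\ g(t,x(t),u(t))\le0,\quad u(t)\in U(t)&\text{a.e. }t\in[0,1],\\ (x(0),x(1))\in C,&\end{array}\right.$$

with $x\in\mathbb R^n$, $u\in\mathbb R^k$ and $g$ valued in $\mathbb R^m$. A *process* consists of an absolutely continuous $x$ and a measurable $u$. It is *admissible* if it satisfies the constraints.

Let $R:[0,1]\to(0,+\infty]$ be measurable. An admissible process $(\bar x,\bar u)$ is a *local minimizer of radius $R$* if, for some $\varepsilon>0$, it minimizes the cost over admissible processes with

$$\|x-\bar x\|_{1,1}\le\varepsilon,\qquad |u(t)-\bar u(t)|<R(t)\ \text{ a.e.},$$

where $\|x\|_{1,1}=|x(0)|+\|\dot x\|_1$. A weak minimizer in the sense of [7] is a local minimizer of small constant radius.

## 2 Preliminaries

We write $z=(x,u)$ and $\bar z(t)=(\bar x(t),\bar u(t))$. Vector inequalities are componentwise, $\mathbb B$ is the closed unit ball, and $d_A$ is the distance to $A$. The symbols $\partial^P$, $\partial$ and $N_A$ denote the proximal subdifferential, the limiting subdifferential and the limiting normal cone. We use Ekeland's principle, measurable selection and the following rules; see [3], [5], [14].

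**(F1)** Let $I,I'$ be Lipschitz on a Hilbert space, with $I'$ convex, and let $z$ locally minimize $I+I'$. For each $\varepsilon>0$ there are $z',z''\in z+\varepsilon\mathbb B$ with $0\in\partial^PI(z')+\partial I'(z'')+\varepsilon\mathbb B$ [5, Theorem 1.8.3].

**(F2)** In finite dimensions, let $\Psi$ be finite and convex and let $\Xi$ be Lipschitz. Then each element of $\partial(\Psi\circ\Xi)(z)$ lies in $\partial(\pi\cdot\Xi)(z)$ for some $\pi\in\partial\Psi(\Xi(z))$ [14, Theorem 10.49].

For a globally Lipschitz real function $\phi$, put $D\phi=\overline{\operatorname{co}}\bigcup_z\partial\phi(z)$. By the mean value theorem, the support function of $D\phi$ is

$$v\mapsto\sup_{z,\ s>0}\frac{\phi(z+sv)-\phi(z)}{s}.\tag{3}$$

Hence $D(-\phi)=-D\phi$ and $D(\phi+\phi')\subset D\phi+D\phi'$. For a compact convex set $A$, the property $D\phi\subset A$ is preserved when functions $\phi$ are averaged.

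**Lemma 2.1** *Let $\psi$ be Lipschitz near $0$, let $\tau_i\downarrow0$, and suppose that $\psi_i(z)=(\psi(\tau_iz)-\psi(0))/\tau_i$ converges locally uniformly to $\phi$. Then $\partial\phi(z)\subset\partial\psi(0)$ for every $z$. In particular $D\phi\subset\operatorname{co}\partial\psi(0)$.*

*Proof.* Let $\zeta\in\partial^P\phi(z)$. For large $c$, the point $z$ is a strict local minimizer of $\phi(z')-\zeta\cdot z'+c|z'-z|^2$. With $\psi_i$ in place of $\phi$, this function has local minimizers $z_i\to z$. Thus $\zeta-2c(z_i-z)\in\partial\psi(\tau_iz_i)$, and so $\zeta\in\partial\psi(0)$. The conclusion follows because $\partial\psi(0)$ is compact. ∎

We also use Young measures [2]. Any sequence of measurable maps $\gamma_i$ from $[0,1]$ to a compact metric space has a subsequence that *generates* a measure $\nu=dt\otimes\nu_t$, where the $\nu_t$ are probabilities. This means that

$$\int_0^1\Phi(t,\gamma_i(t))\,dt\to\int\Phi\,d\nu\tag{4}$$

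for every Carathéodory function $\Phi$ dominated by an integrable function of $t$. For almost every $t$, the measure $\nu_t$ is carried by the cluster points of $(\gamma_i(t))$.

## 3 Hypotheses and Auxiliary Results

Let $J(t)=\{j:g_j(t,\bar z(t))=0\}$. Let $\mathcal T(t)$ be the Clarke tangent cone to $U(t)$ at $\bar u(t)$. Its polar is $\overline{\operatorname{co}}\,N_{U(t)}(\bar u(t))$. The hypotheses involve a number $\delta>0$.

**(A1)** The functions $f,g$ are measurable in $t$. For almost every $t$, on $(\bar x(t)+\delta\mathbb B)\times\mathbb R^k$, the map $f(t,\cdot)$ is Lipschitz of measurable rank $L(t)\ge1$ and $g(t,\cdot)$ is Lipschitz of rank $1$.

**(A2)** The multifunction $U$ is measurable with closed values, $C$ is closed, and $l$ is Lipschitz near $(\bar x(0),\bar x(1))$.

**(A3)** There are measurable $h:[0,1]\to\mathbb B$ and $\eta:[0,1]\to(0,1]$, with $L/\eta\in L^1$, such that for almost every $t$ we have $-h(t)\in\mathcal T(t)$ and
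$$\psi\cdot h(t)\ge\eta(t)\quad\text{for all }j\in J(t),\ (\alpha,\psi)\in\operatorname{co}\partial_{x,u}g_j(t,\bar z(t)).$$

**(A4)** There are $\kappa,\tau_0>0$ such that, for almost every $t$ and all $\tau\in(0,\tau_0]$, some $u\in U(t)$ satisfies
$$\eta(t)|u-\bar u(t)|\le\kappa\tau,\qquad|u-\bar u(t)|<R(t),\qquad g(t,x,u)\le0\ \text{ for all }x\in\bar x(t)+\tau\mathbb B.$$

The rank $1$ in A1 is a normalization, since dividing $g$ by a positive function of $t$ only rescales its multiplier. By composing with the projection onto $\bar x(t)+\delta\mathbb B$, we regard $f$ and $g$ as globally Lipschitz.

Hypothesis A3 concerns only the reference process. Both A3 and A4 follow from positive linear independence on a tube.

**Lemma 3.1** *Assume A1 and A2, with $L\in L^1$ and $R$ bounded away from zero. Suppose there are a constant $\eta\in(0,1]$ and measurable unit vectors $h(t)$ such that, for almost every $t$, all $|x-\bar x(t)|<\delta$ and all $u\in U(t)$ with $|u-\bar u(t)|<\delta$:*

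*(a) $\psi\cdot h(t)\ge\eta$ whenever $g_j(t,x,u)\ge0$ and $(\alpha,\psi)\in\operatorname{co}\partial_{x,u}g_j(t,x,u)$;*

*(b) $\xi\cdot h(t)\ge0$ for all $\xi\in N_{U(t)}(u)$.*

*Then A3 and A4 hold. Moreover, each such $u$ with $g(t,\bar x(t),u)\le0$ is a limit of points $u'\in U(t)$ with $g(t,\bar x(t),u')<0$.*

*Proof.* A3 is immediate. Let $u\in U(t)$. As long as $|u-\bar u(t)|+2s<\delta$, condition (b) at a nearest point shows that $s\mapsto d_{U(t)}(u-sh)$ has nonpositive upper right derivative wherever it is positive. So $u-sh\in U(t)$ for these $s\ge0$.

Take $u=\bar u(t)-\tau h/\eta$ and $|x-\bar x(t)|\le\tau$, with $\tau$ small. By (a), the derivative of $g_j$ along the segment from $\bar z(t)$ to $(x,u)$ is nonpositive at almost every point where $g_j\ge0$. Hence $g_j(t,x,u)\le0$, which proves A4. For the last assertion take $u'=u-sh$ with $s>0$ small. ∎

Let $\mathcal K_d$ be the set of maps $\mathbb R^{n+k}\to\mathbb R^d$ that are Lipschitz of rank $1$ and vanish at $0$, and put $\mathcal K=\mathcal K_m$. These sets are compact for locally uniform convergence. For $\tau>0$ define $g^\tau(t)\in\mathcal K$ by

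$$g^\tau_j(t)(z)=\tau^{-1}g_j(t,\bar z(t)+\tau z)\ \text{ if }j\in J(t),\qquad g^\tau_j(t)=0\ \text{ otherwise}.\tag{5}$$

A *blow-up measure* of $g$ is a Young measure on $[0,1]\times\mathcal K$ generated by $(g^{\tau_i})$ for some $\tau_i\downarrow0$. Every sequence of scales has a subsequence that generates one. Young measures of rescaled functions were used, for a different purpose, by Alberti and Müller [1].

We need one known result for problems without mixed constraints. It is a special case of [9, Theorem 2.1 and Remark 2.1], which refines [4, Theorem 2.1].

**Proposition 3.2** *Let $(\hat x,\hat u)$ minimize $l_0(x(0),x(1))+\int_0^1L_0(t,u)\,dt$ subject only to $\dot x=f(t,x,u)$ and $u(t)\in V(t)$. Suppose that $l_0$ is Lipschitz, $V$ is measurable with closed values, and $f,L_0$ are measurable in $t$ and Lipschitz in $(x,u)$ with integrable rank. Then there is an arc $p$ with $(p(0),-p(1))\in\partial l_0(\hat x(0),\hat x(1))$ such that, almost everywhere,*
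$$\dot p\in\operatorname{co}\{a:(a,0)\in\partial_{x,u}(L_0-p\cdot f)(t,\hat x,\hat u)+\{0\}\times N_{V(t)}(\hat u)\},$$
*and $\hat u(t)$ maximizes $p(t)\cdot f(t,\hat x(t),\cdot)-L_0(t,\cdot)$ over $V(t)$.*

The next lemma produces multipliers as strong limits. The device of taking a strongly exposed point of a minimal convex set of multipliers is due to Harder and Wachsmuth [10], who used it for complementarity constraints.

**Lemma 3.3** *Let $I$ be Lipschitz on a Hilbert space $X$, and let $Q_0\subset X$ be convex and weakly compact. Suppose that for every $Z\in X$ there is $q\in Q_0$ with $\langle q,Z\rangle\le I(Z)$. Then some $q\in Q_0$ is a norm limit of vectors $\zeta_i\in\partial^PI(Z_i)$, with $Z_i\in X$.*

*Proof.* Put $\psi_Q(Z)=\min_{q\in Q}\langle q,Z\rangle$. Consider the nonempty closed convex sets $Q\subset Q_0$ with $\psi_Q\le I$. By weak compactness this family contains the intersection of each of its chains, so it has a minimal member $Q$. If $Q=\{q\}$, apply Ekeland's principle and F1 to the nonnegative function $I-\langle q,\cdot\rangle$.

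Otherwise take a point $q$ of $Q$ that is strongly exposed by some $\chi\in X$ [13, Chapter 5]. Given $\varepsilon>0$, choose $\alpha<\langle\chi,q\rangle$ so that
$$Q\cap\{\langle\chi,\cdot\rangle\ge\alpha\}\subset q+\varepsilon\mathbb B,\qquad Q':=Q\cap\{\langle\chi,\cdot\rangle\le\alpha\}\ne\emptyset.$$
A segment from $Q\setminus Q'$ to $Q'$ crosses $\{\langle\chi,\cdot\rangle=\alpha\}$. Hence $Q\subset Q'+2\varepsilon\mathbb B$, and $\Psi:=I-\psi_{Q'}$ satisfies $\Psi(Z)\ge-2\varepsilon\|Z\|$. By minimality, $\Psi(Z_0)<0$ for some $Z_0$, necessarily nonzero.

Apply Ekeland's principle on the ball $3\|Z_0\|\mathbb B$. It gives $Z_1$ with $\|Z_1-Z_0\|\le\|Z_0\|$ and $\Psi(Z_1)<0$ which locally minimizes $\Psi+6\varepsilon\|\cdot-Z_1\|$ in $X$. By F1 there are points $Z',Z''$ with $\Psi(Z'')<0$, a vector $\zeta\in\partial^PI(Z')$, and a minimizer $q'$ of $\langle\cdot,Z''\rangle$ over $Q'$, such that $\|\zeta-q'\|\le7\varepsilon$.

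Since $\psi_{Q'}(Z'')>I(Z'')\ge\psi_Q(Z'')$, the point $q'$ is not a minimizer over $Q$. By convexity, $\langle\chi,q'\rangle=\alpha$. Therefore $\|\zeta-q\|\le8\varepsilon$. ∎

## 4 Mixed Constraints Without a Single Multiplier

Theorem 5.1 of [7] assumes measurability, closedness, Lipschitz continuity with integrable rank, and integrability of $f$ and $g$ along $\bar z$. It has two further hypotheses. The first, H5V, is condition (a) of Lemma 3.1 on a closed tube. The second, H6V, asks that for each $x\in\bar x(t)+\delta\mathbb B$ some $u\in U(t)\cap(\bar u(t)+\delta\mathbb B)$ satisfy $\max_jg_j(t,x,u)=0$. The conclusion includes (1), with $\xi\in\operatorname{co}N_{U(t)}(\bar u(t))$, the transversality condition, and $\lambda+\|p\|_\infty>0$.

Let $\phi:[0,1]\times\mathbb R\to\mathbb R^d$ be measurable in $t$ and Lipschitz in $s$ with constant rank. Suppose that $|\phi(t,s)|_\infty\le|s|$, where $|\cdot|_\infty$ is the maximum norm. Let $c>0$, and let $\omega:\mathbb R^d\to\mathbb R$ be Lipschitz and $C^1$, with $\omega(0)=0$ and $\nabla\omega(0)=0$. For $x_2,u_1\in\mathbb R^d$ and scalars $x_1,x_3,u_2$, consider (E)

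$$\left\{\begin{array}{l}\text{Minimize }x_3(1)\ \text{ subject to }\ x_3(0)=0,\\ \dot x_1=0,\qquad\dot x_2=u_1,\qquad\dot x_3=2u_2+\omega(u_1)-cx_1,\\ \pm(\phi_j(t,x_1)-x_{2,j})-2u_2\le0,\qquad j=1,\dots,d.\end{array}\right.$$

**Lemma 4.1** *At the zero process, (E) satisfies all the hypotheses on the data in [7, Theorem 5.1], but the conclusion of that theorem fails.*

*Proof.* For H5V take $h=(0,-1)$. For H6V take $u_1=0$ and $u_2=|\phi(t,x_1)-x_2|_\infty/2\le|x|$. The other hypotheses are clear.

Suppose (1) holds, with $\xi=0$ and $r=(r^+,r^-)$. Its $u_1$ component gives $p_2=0$. Its $x_2$ component then gives $r^+=r^-$, so $\phi$ cancels from the Hamiltonian. Consequently $p_3=-\lambda$ and $\dot p_1=-c\lambda$. Transversality gives $p_1(0)=p_1(1)=0$. Hence $\lambda=0$ and $p=0$. ∎

**Example 4.2** Take $d=1$, $\omega=0$ and $c=1/4$. Let $\chi_i(t)=(-1)^{\lfloor2^it\rfloor}$ be the Rademacher functions. Set $\phi(t,2^{-i})=2^{-i}\chi_{i+3}(t)$ for $i\ge0$. Let $\phi(t,\cdot)$ be affine between these points, zero for $s\le0$, and constant for $s\ge1$. It is Lipschitz of rank $3$.

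Consider an admissible process with $|u|\le1$ and $x_1\equiv s\le1$. If $s\le0$, its cost is nonnegative. If $2^{-i-1}\le s\le2^{-i}$, put $\chi=(\chi_{i+3}+\chi_{i+4})/2$. Orthonormality gives $\int\phi(t,s)\chi\,dt=s/2$. The primitive of $\chi$ vanishes at $0$ and $1$ and is bounded by $2^{-i-3}\le s/4$. Integration by parts gives $|\int x_2\chi\,dt|\le s/4$. Thus
$$\int_0^12u_2\,dt\ge\int_0^1(\phi(t,s)-x_2)\chi\,dt\ge s/4,$$
and the cost is again nonnegative. The zero process is a weak minimizer, so **Theorem 5.1 of [7] is false as stated**.

The following condition excludes this behaviour.

**(S)** For some sequence $\tau_i\downarrow0$, the maps $g^{\tau_i}(t)$ converge in $\mathcal K$ for almost every $t$.

Fix a dense sequence $(z_i)$ in $\mathbb R^{n+k}$, and metrize $\mathcal K$ by $\mathsf d(\gamma,\gamma')=\sum_{i\ge1}2^{-i}\min\{1,|\gamma(z_i)-\gamma'(z_i)|\}$. Put

$$\operatorname{osc}(g)=\inf_{\gamma}\ \liminf_{\tau\downarrow0}\int_0^1\mathsf d(g^\tau(t),\gamma(t))\,dt,\tag{6}$$

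where $\gamma:[0,1]\to\mathcal K$ ranges over measurable maps. Condition S says exactly that this infimum is zero and attained.

**Proposition 4.3** *Let $g$ satisfy A1 and $\operatorname{osc}(g)>0$. There are $N$, $\beta>0$, $c>0$ and $\omega$ such that the zero process is a weak minimizer of (E), where*
$$\phi(t,s)=\beta s\,\big(g^s(t)(z_1),\dots,g^s(t)(z_N)\big)\ \text{ for }s>0,\qquad\phi(t,s)=0\ \text{ for }s\le0.$$
*Thus finitely many restrictions of $g$ to rays from $\bar z(t)$ generate a counterexample to (1).*

*Proof.* Choose $N$ with $2^{-N}<\operatorname{osc}(g)$, and put $\beta=1/\max\{1,|z_1|,\dots,|z_N|\}$. Write $\pi(\gamma)=\beta(\gamma(z_1),\dots,\gamma(z_N))$. Given $v\in L^1$, select a measurable $\gamma(t)\in\mathcal K$ minimizing $|\pi(\gamma)-v(t)|_\infty$. Then
$$\mathsf d(g^s(t),\gamma(t))\le2^{-N}+2\sqrt m\,\beta^{-1}|\phi(t,s)/s-v(t)|_\infty.$$
So there is $c>0$, independent of $v$, with $\liminf_{s\downarrow0}\int|\phi(t,s)/s-v|_\infty\,dt>c$.

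Bounded sets of $W^{1,1}$ are relatively compact in $L^1$. Hence for each integer $i\ge1$ there is $s_i>0$ such that
$$\int_0^1|\phi(t,s)-x_2(t)|_\infty\,dt\ge cs\quad\text{whenever }0<s\le s_i,\ \|\dot x_2\|_1\le is.$$
We may arrange that $s_i$ and $is_{i+1}$ decrease strictly to zero. Choose a bounded continuous nondecreasing function $\varrho$ with $\varrho(0)=0$ and $\varrho(is_{i+1}/2)=2c/i$. Set $\omega(u_1)=\int_0^{|u_1|}\varrho$.

Take an admissible process with $x_1\equiv s\in(s_{i+1},s_i]$. If $\|u_1\|_1\le is$, then $\int2u_2\ge cs$. Otherwise Jensen's inequality gives $\int\omega(u_1)\ge(is/2)\varrho(is/2)\ge cs$. In both cases the cost is nonnegative, as it is for $s\le0$. ∎

We make no claim when the infimum in (6) is zero but not attained.

**Example 4.4** The tangency requirement in A3 is absent from [7], and the theorem there also fails for this reason. Minimize $-x(1)$ subject to
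$$\dot x=u_1,\qquad x(0)=0,\qquad x+2u_2\le0,\qquad u\in\{u_2\ge0\}\cup\{u_3\ge1/2\}.$$
Both H5V and H6V hold with $\delta=1$; for the latter take $u=(0,-x/2,1/2)$. The zero process is a weak minimizer, since $|u|<1/2$ forces $x\le0$. However, (1) gives $p=\xi_1=0$, and then $\lambda=p(1)=0$.

## 5 General Lipschitz Mixed Constraints

Set $H(t,x,p,r,u)=p\cdot f(t,x,u)+r\cdot g(t,x,u)$.

**Theorem 5.1** *Let $(\bar x,\bar u)$ be a local minimizer of radius $R$ for (P). Assume A1–A4, and let $\nu$ be any blow-up measure of $g$. Then there are an absolutely continuous $p$, a scalar $\lambda\ge0$, and $\nu$-integrable functions $a(t,\gamma)$, $\xi(t,\gamma)$, $r(t,\gamma)$ such that*

$$\lambda+|p(t)|>0\quad\text{for all }t,\tag{7}$$

$$\dot p(t)=\int_{\mathcal K}a(t,\gamma)\,\nu_t(d\gamma)\quad\text{for a.e. }t.\tag{8}$$

*For $\nu$-almost every $(t,\gamma)$,*

$$(-a,\xi)\in\operatorname{co}\partial_{x,u}H(t,\bar x(t),p(t),r,\bar u(t)),\tag{9}$$

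$$(-a,\xi)\in\operatorname{co}\partial_{x,u}(p(t)\cdot f)(t,\bar z(t))+D(r\cdot\gamma),\tag{10}$$

$$\xi\in\overline{\operatorname{co}}\,N_{U(t)}(\bar u(t)),\qquad r\le0,\qquad r\cdot g(t,\bar z(t))=0.\tag{11}$$

*For almost every $t$ and all $u\in U(t)$ with $|u-\bar u(t)|<R(t)$ and $g(t,\bar x(t),u)<0$,*

$$p(t)\cdot f(t,\bar x(t),u)\le p(t)\cdot f(t,\bar z(t)).\tag{12}$$

*Finally,*

$$(p(0),-p(1))\in N_C(\bar x(0),\bar x(1))+\lambda\,\partial l(\bar x(0),\bar x(1)).\tag{13}$$

Section 6 contains the proof.

**Corollary 5.2** *Under the hypotheses of Theorem 5.1 and condition S, there are $p$, $\lambda\ge0$ and integrable functions $\xi(t)$, $r(t)$ satisfying (1), (7) and (11)–(13).*

*Proof.* The sequence in S generates the Dirac masses $\nu_t=\delta_{\gamma(t)}$, where $\gamma(t)=\lim g^{\tau_i}(t)$. Evaluate $a,\xi,r$ at $(t,\gamma(t))$. ∎

Condition S holds if the active components of $g(t,\cdot)$ are directionally differentiable at $\bar z(t)$, but it does not require this. For instance, let
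$$g(t,z)=G_0(t,z,\phi(P(t,z))),$$
where $G_0(t,\cdot)$ and $P(t,\cdot)$ are Lipschitz and directionally differentiable, $P(t,\bar z(t))$ takes countably many values, and $\phi$ is an arbitrary Lipschitz map. Then S follows from the Arzelà–Ascoli theorem and a diagonal argument.

We now compare with [7]. Assume its hypotheses without H6V, and add S, a bounded Lipschitz rank for $g$, and condition (b) of Lemma 3.1. Condition (b) is void when $U=\mathbb R^k$. Lemma 3.1 and Corollary 5.2 then give the conclusion of [7], with the convexified normal cone taken closed. They also give (7), and (12) for every feasible control near $\bar u(t)$. Without S, Theorem 5.1 still applies.

Applying the sum rule in (9) and integrating with respect to $\n_t$ gives (2). The gain over (2), and over the conditions of [4] and [9], is strict in the following example. Take (E) with $d=1$, $\omega=0$, $c=1/4$ and
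$$\phi(s)=s\sin(\log|s|)/\sqrt2,\qquad\phi(0)=0.$$
This function is not directionally differentiable at $0$, but S holds. By Lemma 4.1, Corollary 5.2 shows that the zero process is not a minimizer. On the other hand, the limiting normal cone to the mixed constraint set at the origin contains $(\alpha,\pm1,0,0,-2)$ for all $|\alpha|\le1$. Averaging the two vectors with $\alpha=1/4$ shows that $\lambda=1$ and $p=(0,0,-1)$ satisfy (2) and all the conditions of [9, Theorem 2.1], including the Weierstrass condition.

The papers [4], [9] and [12] also treat equality constraints, and use qualification conditions based on limiting normals. We do not cover these settings, nor do we claim that (9) implies the partially convexified inclusion of [9].

## 6 Proof of Theorem 5.1

We first separate off the case in which the endpoint constraint is irregular; there $r=0$. In the remaining case we derive an inequality for a blow-up problem and apply Lemma 3.3.

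**Step 1:** *Normalizations.*

Suppose that (9) and (11) hold. Since $\xi\cdot h\ge0$, multiplying the control component of (9) by $h$ gives

$$\eta\sum_j|r_j|\le L|p|,\qquad\text{and then}\qquad|(a,\xi)|\le2(L/\eta)|p|.\tag{14}$$

So measurable multipliers are automatically integrable. By (8) and Gronwall's lemma, if $p$ vanishes at one point, then $p=0$ and $r=0$.

After translations, we may assume that $\bar z=0$, $f(t,0)=0$ and $l(0)=0$. We may also assume that $l$ is globally Lipschitz.

Put $\Lambda=\|L/\eta\|_1$ and take $\Lambda^{-1}\int_0^tL/\eta$ as the new time. This preserves minimality, A3, A4 and (4). It multiplies $f,a,\xi,r$ by the same positive function of time. Hence we may assume that $f(t,\cdot)$ has rank $\Lambda\eta(t)\le\Lambda$.

Write $e(x)=(x(0),x(1))$. For solutions of $\dot x=f(t,x,u)$ with $\eta u\in L^1$, use the metric
$$\Delta=|x(0)-x'(0)|+\|\eta(u-u')\|_1.$$
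By Gronwall's lemma there is a constant $c_0$ such that both $\|x-x'\|_{1,1}$ and $|l(e(x))-l(e(x'))|$ are at most $c_0\Delta$.

**Step 2:** *An alternative for the endpoint constraint.*

This step follows the pattern of Ioffe's reduction theorem [11]. Consider solutions $(x_i,u_i)$ of the state equation with $u_i(t)\in U(t)$, converging to zero in $\Delta$. Let $0<\rho_i\to0$, and let $E_i\subset[0,1]$ have measure tending to $1$. Put
$$V_i(t)=U(t)\cap(u_i(t)+\rho_i\mathbb B)\ \text{ on }E_i,\qquad V_i(t)=\{u_i(t)\}\ \text{ off }E_i.$$
Call this sequence *safe* if, for each $i$ and almost every $t$,
$$g(t,x,u)\le0\ \text{ and }\ |u|<R(t)\qquad\text{for all }x\in x_i(t)+\rho_i\mathbb B,\ u\in V_i(t).$$

We claim that either the theorem holds with $\lambda=0$ and $r=0$, or there is $K>0$ such that every safe sequence satisfies

$$\max\{l(e(x_i)),-\rho_i\}+K\,d_C(e(x_i))\ge0\quad\text{for all large }i.\tag{15}$$

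Suppose there is no such $K$. A diagonal choice gives a safe sequence with
$$l(e(x_i))<-id_i,\qquad\rho_i>id_i,\qquad\text{where }d_i=d_C(e(x_i)).$$
By minimality, $d_i>0$ for large $i$. Enlarge $V_i(t)$ to the closed set
$$V_i'(t)=V_i(t)\cup\Big\{u\in U(t):|u|\le\min\{i,(1-\tfrac1i)R(t)\},\ \max_jg_j(t,0,u)\le-\|x_i\|_\infty-\rho_i\Big\}.$$
The solutions with controls in $V_i'$ form a complete metric space for $\Delta$. Ekeland's principle gives one of them, $\hat z_i=(\hat x_i,\hat u_i)$, within distance $\sqrt i\,d_i$ of $(x_i,u_i)$, that minimizes
$$d_C(e(x))+i^{-1/2}\big(|x(0)-\hat x_i(0)|+\|\eta(u-\hat u_i)\|_1\big).$$
For $i>c_0^2$ we have $\|\hat x_i-x_i\|_\infty<\rho_i$ and $l(e(\hat x_i))<0$. Thus $\hat z_i$ satisfies the mixed constraints and has negative cost. By minimality, $e(\hat x_i)\notin C$ for large $i$.

Also $\|\eta(\hat u_i-u_i)\|_1\le\rho_i/\sqrt i$. Along a subsequence, for almost every $t$, we therefore have $\hat u_i(t)\to0$, and eventually $t\in E_i$ and $|\hat u_i(t)-u_i(t)|<\rho_i$. For such $i$ and $t$, the sets $V_i'(t)$ and $U(t)$ coincide near $\hat u_i(t)$.

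Apply Proposition 3.2 to obtain arcs $p_i$ with $|\dot p_i|\le\Lambda|p_i|$. Since $e(\hat x_i)\notin C$, the vector $(p_i(0),-p_i(1))$ is within $i^{-1/2}$ of a unit normal to $C$ at a point nearest to $e(\hat x_i)$. Along a subsequence, $p_i\to p$ uniformly and $\dot p_i\to\dot p$ weakly in $L^2$. The vector $(p(0),-p(1))$ is a unit element of $N_C(0)$.

The sets being convexified in Proposition 3.2 are bounded. For almost every $t$, their upper limit is contained in the compact set
$$\Gamma(t)=\{a:(a,0)\in\partial_{x,u}(-p(t)\cdot f)(t,0)+\{0\}\times N_{U(t)}(0)\}.$$
Mazur's lemma gives $\dot p(t)\in\operatorname{co}\Gamma(t)$. After a measurable selection of $\xi$, we obtain (8)–(11) with $a=\dot p$ and $r=0$.

Every control occurring in (12) belongs to $V_i'(t)$ for large $i$, so the maximum condition passes to the limit. Step 1 gives (7). This proves the claim. From now on we assume (15).

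**Step 3:** *The blow-up problem.*

Let $(\tau_i)$ generate $\nu$. After taking a subsequence, $l(\tau_ie)/\tau_i\to l_\infty(e)$ and $d_C(\tau_ie)/\tau_i\to d_\infty(e)$ locally uniformly. We may also assume that the maps
$$t\mapsto\Big(\frac{f(t,\tau_i\,\cdot)}{\tau_i\Lambda\eta(t)},\ g^{\tau_i}(t)\Big)\in\mathcal K_n\times\mathcal K$$
generate a Young measure $\mu$. Its marginal in $\theta=(t,\gamma)$ is $\nu$. Disintegrate $\mu=\nu\otimes\mu_\theta$ and set
$$F(\theta,z)=\Lambda\eta(t)\int_{\mathcal K_n}\phi(z)\,\mu_\theta(d\phi).$$
The map $F(\theta,\cdot)$ is Lipschitz of rank $\Lambda\eta(t)$.

For $\mu$-almost every $(t,\phi,\gamma)$, the pair $(\phi,\gamma)$ is a cluster point of the displayed sequence at $t$. Apply Lemma 2.1 to $p\cdot f+r\cdot g$ and average over $\phi$. For $\nu$-almost every $\theta$ we obtain

$$D\big(p\cdot F(\theta,\cdot)+r\cdot\gamma\big)\subset\operatorname{co}\partial_{x,u}H(t,0,p,r,0)\tag{16}$$

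simultaneously for all $p$ and all $r$ supported on $J(t)$. Taking $p=0$ and $r$ a coordinate vector, A3 yields

$$\gamma_j(y,w-\vartheta h(t))\le\gamma_j(y,w)-\vartheta\eta(t)\quad\text{for all }y,w,\ \vartheta\ge0,\ j\in J(t).\tag{17}$$

Define
$$G(\theta,y,w,s)=\max\big(\{0\}\cup\{\gamma_j(y,w)+s:j\in J(t)\}\big),$$
$$\ell(e,\sigma)=\max\{l_\infty(e),-\sigma/4\}+Kd_\infty(e).$$

A *needle* is a function $b(t)=1_B(t)f(t,0,u^b(t))$. Here $B$ is measurable, $u^b$ is bounded and measurable, and for some $\varepsilon>0$,
$$u^b(t)\in U(t),\qquad|u^b(t)|<R(t),\qquad\max_jg_j(t,0,u^b(t))\le-\varepsilon\quad\text{on }B.$$
Fix needles $b_1,\dots,b_N$ and numbers $c_1,\dots,c_N\ge0$, and put $\bar b=\sum_\iota c_\iota b_\iota$.

*Claim. Let $w(t,\gamma)\in\mathcal T(t)$ be a Carathéodory function with $\eta w$ bounded. Let the arc $y$ and the number $\sigma$ satisfy*

$$\dot y(t)=\int F(\theta,y(t),w(\theta))\,\nu_t(d\gamma)+\bar b(t),\qquad G(\theta,y(t),w(\theta),\sigma)=0\ \ \nu\text{-a.e.}\tag{18}$$

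*Then $\ell(e(y),\sigma)\ge0$.*

This is obvious if $\sigma\le0$, so let $\sigma>0$. Put $w_i(t)=w(t,g^{\tau_i}(t))$, and let $\tilde u_i(t)$ be a measurable nearest point of $U(t)$ to $\tau_iw_i(t)$. For almost every $t$ the sequence $w_i(t)$ is bounded in $\mathcal T(t)$, so $\tilde u_i(t)/\tau_i-w_i(t)\to0$.

By (4) and (18), $G(t,g^{\tau_i},y,w_i,\sigma)\to0$ in measure. Inactive constraints are strictly negative at $0$. It follows that the sets
$$E_i'=\Big\{t:\max_jg_j(t,\tau_iy(t),\tilde u_i(t))\le-\tfrac34\sigma\tau_i,\ \ |\tilde u_i(t)|+\sigma\tau_i<R(t)\Big\}$$
have measure tending to $1$.

Define $u_i'=\tilde u_i$ on $E_i'$. Off $E_i'$, let $u_i'$ be a measurable selection of the controls in A4, with $\tau=\tau_i(\|y\|_\infty+\sigma)$. The functions $\eta(u_i'/\tau_i-w_i)$ are uniformly bounded and tend to zero in measure. Applying (4) to $\mu$ therefore gives
$$\tau_i^{-1}f(t,\tau_iy,u_i')\rightharpoonup\int F(\theta,y,w)\,\nu_t(d\gamma)\quad\text{weakly}^*\text{ in }L^\infty.$$

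Next choose disjoint sets $A_{i\iota}$, for $1\le\iota\le N$, of measure $c_\iota\tau_i$, such that
$$\sup_t\Big|\int_0^t(\tau_i^{-1}1_{A_{i\iota}}-c_\iota)\,b_\iota\Big|\to0.$$
It suffices to take consecutive subintervals of relative lengths $c_\iota\tau_i$ in each cell of a sufficiently fine uniform partition. Let $u_i=u^{b_\iota}$ on $A_{i\iota}\cap B_\iota$, and $u_i=u_i'$ elsewhere. Let $x_i$ be the corresponding trajectory with $x_i(0)=\tau_iy(0)$.

On $A_{i\iota}\cap B_\iota$ we have $f(t,\tau_iy,u_i)=b_\iota+O(\tau_i)$. Hence $\tau_i^{-1}\int_0^tf(\cdot,\tau_iy,u_i)\to y(t)-y(0)$ uniformly. Gronwall's lemma gives $x_i/\tau_i\to y$ uniformly.

For large $i$, this sequence is safe with $\rho_i=\sigma\tau_i/4$ and $E_i=E_i'\setminus\bigcup_\iota A_{i\iota}$. Indeed, $\|\eta u_i\|_1=O(\tau_i)$, and there are three kinds of times:

- Where $\tilde u_i$ is used, the allowed perturbations leave each constraint at most $-\frac34\sigma\tau_i+2\rho_i+o(\tau_i)<0$.
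- Where a control from A4 is used, it is feasible for all states of norm at most $\tau_i(\|y\|_\infty+\sigma)$. This exceeds $\|x_i\|_\infty+\rho_i$.
- Where a needle control is used, it has a fixed margin $\varepsilon$.

Dividing (15) by $\tau_i$ and passing to the limit proves the claim.

**Step 4:** *Penalization and a convex set of candidate multipliers.*

Let $X=\mathbb R^{2n+1}\times L^2(\nu;\mathbb R^n\times\mathbb R^k\times\mathbb R\times\mathbb R^n)$, with elements $Z=(e_0,e_1,\sigma;y,w,s,v)$. Let $L_\ell$ be a Lipschitz rank of $\ell$, and put
$$K_1=L_\ell(1+2\Lambda)\exp(2\Lambda),\qquad K_2=K_1(1+\Lambda).$$
Define
$$\Phi(\theta,y,w,s,v)=|v-F(\theta,y,w)|+G(\theta,y,w,s)+d_{\mathcal T(t)}(w),$$
$$I(Z)=\ell(e_0,e_1,\sigma)+K_1\int\Phi(\theta,y,w,s,v)\,d\nu.$$
The function $I$ is Lipschitz on $X$.

Given $Z$, let $\tilde y$ be the arc with $\tilde y(0)=e_0$ and $\dot{\tilde y}=\int v\,d\nu_t+\bar b$. We show that

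$$I(Z)+K_2\Big(|\tilde y(1)-e_1|+\int(|\tilde y-y|+|\sigma-s|)\,d\nu\Big)\ge0.\tag{19}$$

By the choice of $K_2$, it suffices to treat $(e_1,y,s)=(\tilde y(1),\tilde y,\sigma)$. By density, we may assume that $w$ is continuous on $[0,1]\times\mathcal K$.

Let $w^0(\theta)$ be the projection of $w(\theta)$ onto the convex cone $\mathcal T(t)$. For $y\in\mathbb R^n$ set
$$W(\theta,y)=w^0(\theta)-\eta(t)^{-1}G(\theta,y,w^0(\theta),\sigma)\,h(t).$$
Then $W\in\mathcal T(t)$, and (17) gives $G(\theta,y,W(\theta,y),\sigma)=0$. The map $y\mapsto F(\theta,y,W(\theta,y))$ is Lipschitz of rank $2\Lambda$. So the equation
$$\dot y^*=\int F(\theta,y^*,W(\theta,y^*))\,\nu_t(d\gamma)+\bar b,\qquad y^*(0)=e_0,$$
has a solution. Step 3, applied with the control $W(\theta,y^*(t))$, gives $\ell(e_0,y^*(1),\sigma)\ge0$.

Moreover, $\eta|W(\theta,\tilde y)-w|\le2d_{\mathcal T(t)}(w)+G(\theta,\tilde y,w,\sigma)$. Therefore
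$$|v-F(\theta,\tilde y,W(\theta,\tilde y))|\le(1+2\Lambda)\,\Phi(\theta,\tilde y,w,\sigma,v).$$
Gronwall's lemma gives $L_\ell|y^*(1)-\tilde y(1)|\le K_1\int\Phi\,d\nu$, which proves (19).

Let $Q_1\subset X$ consist of the vectors
$$q=\Big(p(0),-p(1),-\int\beta\,d\nu;\ a,0,\beta,p\Big)$$
such that $\dot p=\int a\,d\nu_t$ and $|p(1)|,|a(\theta)|,|\beta(\theta)|\le K_2$. This set is convex and weakly compact. Integration by parts gives
$$-p(1)\cdot(\tilde y(1)-e_1)+\int\big(a\cdot(\tilde y-y)+\beta(\sigma-s)\big)\,d\nu=-\langle q,Z\rangle-\int_0^1p\cdot\bar b\,dt.$$
Maximize the left side over $Q_1$ and use (19). For every $Z$ and all $c_\iota\ge0$, some $q\in Q_1$ then satisfies

$$\langle q,Z\rangle-I(Z)+\sum_\iota c_\iota\int_0^1p\cdot b_\iota\,dt\le0.\tag{20}$$

For fixed $Z$, it follows that the compact convex set
$$\Big\{\Big(\langle q,Z\rangle-I(Z),\ \int p\cdot b_1,\ \dots,\ \int p\cdot b_N\Big):q\in Q_1\Big\}$$
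meets the nonpositive orthant. Otherwise some nonnegative linear functional would be strictly positive on it. By compactness, the first coefficient of that functional could be taken positive, contradicting (20).

Let $Q_0$ be the closed convex subset of $Q_1$ on which $\int p\cdot b\le0$ for every needle $b$. By the finite intersection property, for each $Z$ there is $q\in Q_0$ with $\langle q,Z\rangle\le I(Z)$.

**Step 5:** *Extraction of the multipliers.*

Lemma 3.3 gives $q\in Q_0$ and $\zeta_i\in\partial^PI(Z_i)$ with $\zeta_i\to q$ in norm. Let $p,a,\beta$ be the components of $q$. They satisfy (8). They also satisfy (12), since failure on a set of positive measure would, by measurable selection, produce a needle with $\int p\cdot b>0$.

Because $I$ is globally Lipschitz, each proximal inequality holds on all of $X$ with a suitable constant. Test it on variations $1_A\chi$, with $A$ measurable and $\chi$ a rational vector. This shows that the $L^2$ part of $\zeta_i$ satisfies
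$$(a_i,o_i,\beta_i,p_i)(\theta)\in\partial^P\big(K_1\Phi(\theta,\cdot)\big)\big((y_i,w_i,s_i,v_i)(\theta)\big)\quad\nu\text{-a.e.},$$
where $(y_i,w_i,s_i,v_i)$ now denotes the $L^2$ part of $Z_i$. Along a subsequence, the left side converges to $(a,0,\beta,p)$ at $\nu$-almost every $\theta$.

Fix such a $\theta$. The function $K_1\Phi(\theta,\cdot)$ is a convex function of $(v-F,\ \gamma+s\mathbf 1,\ w)$. By F2, there are vectors $r_i\le0$ supported on $J(t)$, and $\xi_i$ in the polar of $\mathcal T(t)$, such that
$$\sum_j|r_{i,j}|=\beta_i\le K_1,\qquad|\xi_i|\le K_1,$$
$$(a_i,o_i-\xi_i)\in\partial\big(-p_i\cdot F(\theta,\cdot)-r_i\cdot\gamma\big)(y_i,w_i).$$
The support function (3) of $D(p\cdot F+r\cdot\gamma)$ is continuous in $(p,r)$. Hence any cluster point $(r,\xi)$ of $(r_i,\xi_i)$ satisfies (11) and

$$(-a,\xi)\in D\big(p\cdot F(\theta,\cdot)+r\cdot\gamma\big),\qquad\sum_j|r_j|=\beta.\tag{21}$$

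By (3), these requirements define a closed-valued multifunction of $\theta$ with measurable graph. We can therefore select $(r,\xi)$ measurably. Now (21) and (16) give (9). They also give (10), by subadditivity of $D$ and the case $r=0$ of (16).

Finally, the finite-dimensional part of $\zeta_i$ is a proximal subgradient of $\ell$. By F2, the sum rule and Lemma 2.1, it belongs to
$$\big(\lambda_i\,\partial l(0)+K\,\partial d_C(0)\big)\times\{-(1-\lambda_i)/4\}$$
for some $\lambda_i\in[0,1]$. Passing to a subsequence with $\lambda_i\to\lambda$ gives (13) and
$$\int\sum_j|r_j|\,d\nu=\int\beta\,d\nu=\frac{1-\lambda}{4}.$$
If $\lambda=0$, then $r\ne0$, so $p$ never vanishes by Step 1. This proves (7) and completes the proof. ∎
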